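# A Short Proof That the Decentralized Computation Offloading Game Is a Potential Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile devices that offload computation over a common wireless channel slow one another down. Chen modeled this conflict as a game and proved that an explicit quadratic function is a potential for it, so that a pure Nash equilibrium exists and every sequence of better responses is finite. We give a shorter, self-contained proof, for the same function and for heterogeneous users. We view local computing as transmission on a private channel occupied by a fixed phantom transmitter. With the other decisions fixed, a user's overhead and the potential are then increasing functions of one number, the interference that the user receives. The proof needs no best response lemma, treats all moves at once, and applies unchanged to any number of identical channels. For a single channel, the same view shows that one pass through the users in threshold order, starting with everyone offloading, reaches an equilibrium.

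## 1 Introduction

Many mobile applications need more processing power and energy than a handset can comfortably supply. Mobile cloud computing lets the handset send such a task to a remote server. The upload, however, interferes with the uploads of nearby devices. Whether offloading pays off for one user therefore depends on what the others decide.

A basic question is whether users who revise their decisions selfishly ever settle down. Chen answered it in [1, Theorem 2]: the decentralized computation offloading game admits an explicit potential function, and so has a Nash equilibrium and the finite improvement property. His proof is elementary and has three stages. It solves an inequality to characterize best responses, expands the potential at two profiles and subtracts, and then compares signs for each direction of move.

In this paper, we shorten the proof by removing the distinction between the two decisions. A user who computes locally is regarded as transmitting on a private channel, against just enough interference to reproduce its local overhead. Every move is then a change of channel, and the two sums in Chen's potential become a single sum over pairs of transmitters. Our contributions are the following:

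- *Short proof of the potential property*: We prove Chen's theorem, with his potential function, from one substitution and one count of pairs. No outside result is used.
- *Scope of the argument*: The proof shows that the potential falls exactly when the mover's overhead falls, and it applies to several identical channels. It also covers users whose cloud execution alone costs at least as much as local computing, whom the derivation in [1] tacitly excludes.
- *Equilibrium in one pass*: On a single channel, starting with all $N$ users offloading, a suitable update order reaches an equilibrium within $N$ updates. The sorting construction in [1] requires equal received powers, and this one does not.

Section 2 reviews earlier proofs, and Section 3 recalls the model. Section 4 states the main theorem, Section 5 gives the one-pass mechanism, and Section 6 concludes. The proofs are in Section 7.

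## 2 Related Work

Later work on offloading games has largely kept the plan of [1]. Chen *et al.* in [2] treated several channels, using a threshold lemma followed by three cases. Jošilo and Dán in [3] used a threshold lemma and a case analysis for equal bandwidth sharing with an elastic cloud. Zheng *et al.* in [4] studied a stochastic version and passed to an equivalent weighted potential game, in which a user's cost is either its interference or its threshold. This is the closest work to ours, and the quantity $x_n$ in our proof is that auxiliary cost.

The relevant general techniques are older. Monderer and Shapley in [5] developed potential games and their link with finite improvement. Milchtaich in [6] proved finite improvement for two-strategy congestion games by examining the most congested point of a supposed cycle. That short argument adapts to the present game, but it does not show that Chen's function is a potential. Southwell *et al.* in [7, Theorem 6] used total pairwise congestion as a potential for identical resources on an undirected graph. To model the option of staying out, they turned to a separate Hopfield-type theorem for two resources [7, Theorem 3].

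Our count of pairs is the classical one behind [7, Theorem 6], Ui's bilateral symmetric interaction games [8], and the potential of Fotakis *et al.* for linear weighted congestion games [9]. It is also standard that increasing transformations of costs preserve ordinal potentials [10, Theorem 11]. Private resources appear in the threshold games of Ackermann *et al.* [11], and Georgiou *et al.* in [12] built two-link equilibria greedily from users' load tolerances. We claim none of these ideas. What we add is the phantom transmitter, which makes local computing one more identical channel, so that the count of pairs proves Chen's theorem directly.

## 3 System Model

We use the model of [1]. Each user in $\mathcal N=\{1,\dots,N\}$ has one task and can reach the cloud through a base-station $s$.

### 3.1 Communication Model

User $n$ either offloads ($a_n=1$) or computes locally ($a_n=0$), and $\boldsymbol a=(a_1,\dots,a_N)$ is the decision profile. With transmission power $P_n>0$ and channel gain $H_{n,s}>0$, the user's received power is $w_n=P_nH_{n,s}$. Its interference and uplink rate are

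$$
\mu_n(\boldsymbol a)=\sum_{m\ne n:\,a_m=1}w_m,\qquad
R_n(\boldsymbol a)=W\log_2\Big(1+\frac{w_n}{\omega_n+\mu_n(\boldsymbol a)}\Big),\tag{1}
$$

where $W>0$ is the bandwidth and $\omega_n>0$ is the background noise and interference.

### 3.2 Computation Model

The task of user $n$ has input size $B_n>0$ and needs $D_n$ CPU cycles. The user weighs time by $\gamma_n^T\ge0$ and energy by $\gamma_n^E\ge0$. These weights are not both zero, since otherwise the potential of [1] is undefined.

#### 3.2.1 Local Computing

On a device with speed $F_n^l$ and energy $\nu_n$ per cycle, the overhead is the constant

$$
Z_n^l=\gamma_n^T D_n/F_n^l+\gamma_n^E\nu_nD_n.\tag{2}
$$

#### 3.2.2 Cloud Computing

With cloud speed $F_n^c$, the overhead of uploading and executing the task is

$$
Z_n^c(\boldsymbol a)=\frac{(\gamma_n^T+\gamma_n^EP_n)B_n}{R_n(\boldsymbol a)}+\gamma_n^TD_n/F_n^c.\tag{3}
$$

Put $b_n=(\gamma_n^T+\gamma_n^EP_n)B_n/W>0$ and $e_n=\gamma_n^TD_n/F_n^c$. Then $Z_n^c(\boldsymbol a)=f_n(\mu_n(\boldsymbol a))$, where

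$$
f_n(x)=e_n+\frac{b_n}{\log_2\big(1+\frac{w_n}{\omega_n+x}\big)},\qquad x>-\omega_n.\tag{4}
$$

The logarithm is positive and strictly decreasing in $x$. Hence $f_n$ is strictly increasing and exceeds $e_n$.

## 4 Decentralized Computation Offloading Game

### 4.1 Game Formulation

User $n$ minimizes its overhead $V_n(\boldsymbol a)$, which equals $Z_n^l$ if $a_n=0$ and $Z_n^c(\boldsymbol a)$ otherwise. We write $a_{-n}$ for the decisions of the other users.

**Definition 1.** A *better response update* is a change of one user's decision that strictly lowers that user's overhead. A *Nash equilibrium* is a profile that admits no such update. The game has the *finite improvement property* if every sequence of such updates is finite.

**Definition 2.** The game is a *potential game* with potential function $\Phi$ if every better response update strictly lowers $\Phi$.

### 4.2 Game Property

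In our notation, the threshold and the potential function of [1] are

$$
L_n=\frac{w_n}{2^{\,b_n/(Z_n^l-e_n)}-1}-\omega_n\tag{5}
$$

and

$$
\Phi(\boldsymbol a)=\frac12\sum_{n}\sum_{m\ne n}w_nw_m\,I_{\{a_n=a_m=1\}}+\sum_n w_nL_n\,I_{\{a_n=0\}},\tag{6}
$$

where $I$ denotes an indicator. Formula (5) is undefined at $Z_n^l=e_n$, and there we use its limit from above, $L_n=-\omega_n$.

**Theorem 1.** *In the model of Section 3, for every user $n$, every $a_{-n}$, and all decisions $a_n,a_n'$,*

$$
V_n(a_n',a_{-n})<V_n(a_n,a_{-n})\iff\Phi(a_n',a_{-n})<\Phi(a_n,a_{-n}).\tag{7}
$$

*In particular, (6) is a potential function, the finite improvement property holds, and a Nash equilibrium exists.*

Section 7.1 contains the proof. The second sentence of the theorem is [1, Theorem 2].

The idea is to read the term $w_nL_n$ in (6) as one more product of two powers: that of user $n$ and that of a phantom on its private channel. For example, with three users and $\boldsymbol a=(1,1,0)$, users 1 and 2 share a channel, and user 3 shares one with its phantom. These two pairs give $\Phi=w_1w_2+w_3L_3$. The phantom is only a bookkeeping device, so a negative $L_n$ does no harm.

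The table shows what this view saves.

| Step | Proofs in [1] and [2] | Proof in Section 7.1 |
|---|---|---|
| Relating overhead to $L_n$ | A lemma that solves an inequality for the rate, then for the interference | One substitution |
| Relating $\Phi$ to a move | Expand at both profiles, merge the half-sums, subtract | Collect the pairs that contain the mover |
| Kinds of move | Two cases in [1], three in [2] | All treated at once |

The proof never uses the number of shared channels, so it also gives [2, Theorem 2]. In that setting there are $M$ identical channels, $a_n\in\{0,1,\dots,M\}$, and an offloading user receives interference $\mu_n(\boldsymbol a)=\sum_{m\ne n:\,a_m=a_n}w_m$. The constant tail energy cost of [2] is absorbed into $e_n$.

**Corollary 1.** *Theorem 1 holds for $M$ identical channels, with $I_{\{a_n=a_m=1\}}$ replaced by $I_{\{a_n=a_m>0\}}$ in (6).*

## 5 Ordered Computation Offloading Mechanism

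We return to a single channel. This section is not needed for Theorem 1. It shows that the separate treatment of equal received powers in [1, Lemma 2 and Theorem 1] can also be dispensed with.

### 5.1 Mechanism Design

Everyone starts on the shared channel. Each user then gets one chance to leave, beginning with the user whose private channel is quietest.

> **Algorithm 1** (One-pass offloading mechanism)
>
> 1. **Order** the users so that $L_1\ge L_2\ge\dots\ge L_N$.
> 2. **Set** $\boldsymbol a=(1,\dots,1)$.
> 3. **For** $n=N,N-1,\dots,1$: **if** $\mu_n(\boldsymbol a)>L_n$, **set** $a_n=0$.
> 4. **Return** $\boldsymbol a$.

Once the order is fixed, a user needs only its own threshold and its measured interference.

### 5.2 Performance Analysis

**Theorem 2.** *In the single-channel model of Section 3, Algorithm 1 makes at most $N$ updates, each of them a better response, and returns a Nash equilibrium.*

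Section 7.2 contains the proof. Given the thresholds, the algorithm takes $O(N\log N)$ comparisons and arithmetic operations, since a running total of the received power yields each $\mu_n$ by one subtraction. The bound of $N$ updates concerns this order and this starting profile. We do not claim it for the random contention mechanism of [1].

## 6 Conclusion

We have reproved Chen's theorem by treating local computing as a private channel with a phantom transmitter. A better response is then a move to a quieter channel, and such a move lowers the sum of the products of powers over co-channel pairs. The same argument covers several identical channels.

The proof relies on a user having the same received power and the same overhead function on every shared channel. Channel-dependent gains fall outside it and are a natural subject for further study.

## 7 Appendix

### 7.1 Proof of Theorem 1 and Corollary 1

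If $Z_n^l>e_n$, then $L_n>-\omega_n$, and substituting (5) into (4) gives $f_n(L_n)=Z_n^l$. Otherwise we take this equality as a definition. The function $f_n$ stays strictly increasing, because in that case $L_n\le-\omega_n$ lies to the left of its domain and $Z_n^l\le e_n$ lies below all its values.

Give each user $n$ a private channel holding a phantom transmitter of power $L_n$, and place the user there when $a_n=0$. Let $x_n(\boldsymbol a)$ be the total power of the other transmitters on user $n$'s channel. This is $\mu_n(\boldsymbol a)$ if the user offloads and $L_n$ if not, so

$$
V_n(\boldsymbol a)=f_n\big(x_n(\boldsymbol a)\big).\tag{8}
$$

By (6), $\Phi(\boldsymbol a)$ is the sum, over all unordered pairs of transmitters on a common channel, of the product of their powers. The pairs containing user $n$ contribute $w_nx_n(\boldsymbol a)$, and the remaining pairs do not depend on $a_n$. Thus

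$$
\Phi(\boldsymbol a)=w_n\,x_n(\boldsymbol a)+C_n(a_{-n})\tag{9}
$$

for some function $C_n$.

For fixed $a_{-n}$, both (8) and (9) are strictly increasing functions of $x_n(\boldsymbol a)$, which proves (7). Since $\Phi$ takes finitely many values, every sequence of better response updates is finite, and a minimizer of $\Phi$ is a Nash equilibrium. ∎

### 7.2 Proof of Theorem 2

By (8), leaving the shared channel is a better response exactly when $\mu_n>L_n$, and joining it is one exactly when $\mu_n<L_n$. So every update in Algorithm 1 is a better response, and each user makes at most one.

A user who stays has $\mu_n\le L_n$ at its turn. Its interference never rises afterwards, so it cannot gain by leaving at the end.

If anyone leaves, let $k$ be the last to do so. The final total power on the shared channel equals the interference that user $k$ measured at its turn, and so exceeds $L_k$. Every user $n$ who left has $L_n\le L_k$ by the ordering. Hence $\mu_n>L_n$ in the final profile, and no such user can gain by returning. ∎
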